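# A Short Proof of the $O(n\log n)$ Bound for the $K$-Template Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $K$-template Traveling Salesman Problem, $n$ cities are divided into $K$ groups. Going from city $i$ to city $j$ costs $a_i$ within a group and $b_j$ between groups. Van der Veen, Woeginger and Zhang proved that a shortest tour can be found in $O(n\log n)$ time, counting arithmetic operations and comparisons at unit cost. We give a short, self-contained proof for arbitrary real data and every $K\le n$. Each group is first cut into paths at minimum cost, independently of the others. These paths fail to fit together only if one group owns a majority of them, and that defect is repaired optimally by choosing the smallest members of one set of numbers. A separate refinement shows that the same algorithm can be implemented in $O(n)$ time.

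**Keywords**: Traveling Salesman Problem, Job Groups, Convexity, Selection.

## 1 Introduction

Suppose that $n$ jobs must be sequenced on one machine and that each job needs one of $K$ templates. If job $j$ follows job $i$ in the same template, the machine waits $a_i$ time units for the removal of job $i$. If the template changes, it waits $b_j$ time units for the set-up of job $j$. Add a dummy job with its own template and with zero removal and set-up times. Minimizing the makespan then becomes a Traveling Salesman Problem (TSP) with distances

$$d[i,j]=\begin{cases}a_i&\text{if $i$ and $j$ need the same template,}\\ b_j&\text{otherwise.}\end{cases}$$

This is the *$K$-template TSP* of Van der Veen, Woeginger & Zhang [8], whose main theorem says that it is solvable in $O(n\log n)$ time. Our aim is a simpler proof of that theorem. For other solvable cases of the TSP, see Gilmore *et al.* [6].

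The only earlier proof known to us is the one in [8]; we refer to the numbering of the 1995 report. It reduces the problem to a convex integer program in the numbers of visits to the groups. We arrive at the same program. The program, the formula for its objective function and the convexity of that function are all due to [8], and are proved here from scratch. The simplification consists of three changes.

- **The integer program is solved in one step.** In [8] it is replaced by $n-K+1$ parametric programs. These require a feasibility analysis, an exchange argument relating consecutive optima, a separate treatment of $K=2$ and a search tree (Lemmas 5.1–5.5). We observe that the unconstrained optimum violates at most one constraint, and that meeting this constraint with equality implies all the others. The whole parametric analysis is then unnecessary.
- **The tour is written down directly.** In [8] it is recovered from a "tour-set" by building an Eulerian multigraph, traversing it and patching in the missing cities (Lemmas 3.2 and 3.3). We work with paths throughout and deal them onto piles like playing cards.
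- **Convexity follows from one identity.** The underlying estimate is that of Lemma 4.3 in [8], but no cases have to be distinguished.

The remaining ingredients are familiar. The criterion for ordering colored objects so that neighbors have different colors is folklore, as is the dealing argument. A version for linear orders appears in Borges *et al.* [2]. The fact that only one color can hold a majority is also used by Ciccarelli *et al.* [3] for the colored knapsack problem. Choosing the smallest increments of separable convex functions is the classical method of marginal allocation, see Fox [4] and Frederickson & Johnson [5]. Our proof of the $O(n\log n)$ bound assumes none of these results and uses only sorting.

Section 2 fixes the notation and a running example. Sections 3, 4 and 5 treat the assembly of a tour, a single group, and the integer program. Section 6 deduces the theorem and then describes the linear time implementation. Section 7 contains closing remarks.

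## 2 The Problem and an Example

An instance consists of a partition of the cities $1,\dots,n$ into nonempty groups $N_1,\dots,N_K$, one for each template, and of real numbers $a_i,b_i$ for $1\le i\le n$. These numbers may be negative and need not be distinct. Arithmetic operations and comparisons take unit time. A *tour* is a cyclic order of the cities, and its *length* is the sum of the distances from each city to its successor.

Put $A:=a_1+\dots+a_n$. For $K=1$ every tour has length $A$, so we assume $K\ge2$ in Sections 3–5.

**Example.** To allow comparison we use the instance from [8]. The groups are $N_1=\{1,2,3\}$, $N_2=\{4,5\}$ and $N_3=\{6,7,8,9\}$, and

$$a=[34,67,83,55,68,94,56,65,88],\qquad b=[73,23,54,77,81,39,50,45,29].$$

Here $A=610$. □

## 3 The Block Structure of Tours

A *block* is a nonempty sequence of distinct cities from one group. The *cost* of a block with first city $i$ and last city $j$ is $b_i-a_j$. A *$y$-partition* of a group is a set of $y$ blocks that together contain each of its cities exactly once. Its cost is the total cost of these blocks.

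Cutting a tour at every change of group gives a $y_k$-partition of each $N_k$, for some $1\le y_k\le |N_k|$. The blocks appear in a *proper* cyclic order, meaning that neighboring blocks come from different groups. Conversely, any proper cyclic order of the blocks of such partitions is a tour. Entering and traversing a block $(i_1,\dots,i_p)$ takes $b_{i_1}+a_{i_1}+\dots+a_{i_{p-1}}$. Summing over all blocks gives

$$\text{length of the tour}\;=\;A+\text{total cost of its blocks}.\tag{1}$$

**Lemma 3.1** *Let a $y_k$-partition of $N_k$ be given for each $k$. The blocks have a proper cyclic order if and only if*

$$y_k\le\sum_{t\ne k}y_t\qquad\text{for }k=1,\dots,K.\tag{2}$$

*In that case such an order can be found in $O(n)$ time.*

Proof.

In a proper order the $y_k$ blocks of $N_k$ have $y_k$ distinct successors from other groups. This gives (2).

Now assume (2), and let $y_h$ be a largest $y_k$. Start $y_h$ piles, each with one block of $N_h$. Deal the other blocks onto the piles in rotation, group after group, without restarting the rotation. By (2), every pile receives at least one of them. Since $y_k\le y_h$, no pile receives two blocks of the same group. Each pile therefore begins in $N_h$, ends outside $N_h$ and repeats no group. Concatenating the piles gives a proper cyclic order. □

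**Example** (continued). Take the blocks $(1,3),(2)$ in $N_1$, the block $(4,5)$ in $N_2$ and the blocks $(6),(9),(7,8)$ in $N_3$. Their total cost is $-174$. Dealing the first three onto the last three gives the tour $(6,1,3,9,2,7,8,4,5)$, of length $610-174=436$. □

## 4 From Blocks to Convex Functions

Fix a group with $m$ cities. For $1\le y\le m$, let $f(y)$ be the minimum cost of a $y$-partition of this group.

Arrange its cities in two ways, breaking ties by index. In the *$b$-order* their $b$-values are $\beta_1\le\dots\le\beta_m$, and in the *$a$-order* their $a$-values are $\alpha_1\ge\dots\ge\alpha_m$. Let $F_y$ and $L_y$ be the sets of the first $y$ cities in the $b$-order and in the $a$-order, respectively. Define $w_y:=\beta_y-\alpha_y$ and

$$\varepsilon_y:=\begin{cases}\min\{\beta_{y+1}-\beta_y,\ \alpha_y-\alpha_{y+1}\}&\text{if }y<m\text{ and }F_y=L_y,\\ 0&\text{otherwise.}\end{cases}$$

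**Lemma 4.1** *For $1\le y\le m$,*

$$f(y)=w_1+\dots+w_y+\varepsilon_y.\tag{3}$$

*Given the two orders, $O(m)$ time suffices to compute all values of $f$, and a cheapest $y$-partition for any one $y$.*

Proof.

For $y=m$ all blocks are single cities and (3) is clear. Let $y<m$. A $y$-partition whose first cities form the set $F$ and whose last cities form the set $L$ has cost

$$\sum_{i\in F}b_i-\sum_{i\in L}a_i.\tag{4}$$

Some block has at least two cities, so $F\ne L$. Conversely, any two different $y$-subsets $F,L$ of the group arise in this way. Make each city of $F\cap L$ a block, and pair the cities of $F\setminus L$ with those of $L\setminus F$ as first and last cities of further blocks. There is at least one pair, and all remaining cities can be put between its two ends. Thus $f(y)$ is the minimum of (4) over all $y$-subsets $F\ne L$.

Without the condition $F\neq L$, the minimum is $w_1+\dots+w_y$, attained by $(F_y,L_y)$. This proves (3) if $F_y\ne L_y$.

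If $F_y=L_y$, at least one of the two sets must be changed, and changing exactly one is enough. A $y$-subset other than $F_y$ contains a city beyond position $y$ of the $b$-order, so its $b$-sum is at least $\beta_1+\dots+\beta_{y-1}+\beta_{y+1}$. The cheapest change of $F_y$ therefore replaces the city in position $y$ by the next one and adds $\beta_{y+1}-\beta_y$ to (4). Likewise, the cheapest change of $L_y$ adds $\alpha_y-\alpha_{y+1}$. This proves (3).

The construction takes $O(m)$ time. Moreover, $F_y=L_y$ holds exactly when the largest $a$-order position of a city in $F_y$ is $y$. Hence a running maximum and a running sum give all values (3). □

**Lemma 4.2** *The function $f$ is convex, that is, $f(y+1)-f(y)$ is nondecreasing in $y$.*

Proof.

For $1<y<m$, formula (3) gives

$$f(y+1)-2f(y)+f(y-1)=(\beta_{y+1}-\beta_y-\varepsilon_y)+(\alpha_y-\alpha_{y+1}-\varepsilon_y)+\varepsilon_{y-1}+\varepsilon_{y+1},$$

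and all four terms on the right are nonnegative. □

From now on $f_k$ denotes the function $f$ of the group $N_k$, and $n_k:=|N_k|$.

**Example** (continued). The three groups give the following data.

| $k$ | $b$-order | $a$-order | $w_y$ | $\varepsilon_y$ | $f_k(y)$ |
|---|---|---|---|---|---|
| 1 | 2, 3, 1 | 3, 2, 1 | −60, −13, 39 | 0, 19, 0 | −60, −54, −34 |
| 2 | 4, 5 | 5, 4 | 9, 26 | 0, 0 | 9, 35 |
| 3 | 9, 6, 8, 7 | 6, 9, 8, 7 | −65, −49, −20, −6 | 0, 6, 5, 0 | −65, −108, −129, −140 |

The blocks used in Section 3 attain $f_1(2)$, $f_2(1)$ and $f_3(3)$. □

## 5 Solving the Integer Program by One Selection

By (1) and Lemma 3.1, the length of a shortest tour is $A$ plus the optimum value of

$$\textbf{(IP)}\qquad\min\Big\{\sum_{k=1}^K f_k(y_k)\ :\ y_k\in\{1,\dots,n_k\}\text{ for all }k,\text{ and (2) holds}\Big\}.$$

The following algorithm solves this program.

**Step 1** For each $k$ find a minimizer $z_k$ of $f_k$. Let $z_h$ be a largest $z_k$, and put $r:=z_h-\sum_{k\ne h}z_k$. If $r\le0$, return $y^*:=z$.

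**Step 2** List the successive costs of lowering $z_h$ and of raising each other $z_k$:

$$\begin{aligned}C_h&:=\big(f_h(z_h-j)-f_h(z_h-j+1)\big)_{j=1,\dots,z_h-1},\\ C_k&:=\big(f_k(z_k+j)-f_k(z_k+j-1)\big)_{j=1,\dots,n_k-z_k}\qquad(k\ne h).\end{aligned}$$

**Step 3** Choose the $r$ smallest entries of all these lists together, breaking ties by list number and then by position. Let $x_k$ be the number of entries chosen from $C_k$. Return $y_h^*:=z_h-x_h$ and $y_k^*:=z_k+x_k$ for $k\ne h$.

There are enough entries for Step 3, because $K\ge2$ implies $r\le z_h-1$.

**Lemma 5.1** *The vector $y^*$ is optimal for* **(IP)**. *Given all values of the functions $f_k$, it is computed in $O(n\log n)$ time.*

Proof.

If $r\le0$, then $z$ satisfies (2) and minimizes every term of the objective function. So let $r>0$, and let $S$ be the sum of the chosen entries.

Every list is nondecreasing by Lemma 4.2, and hence nonnegative because $z_k$ minimizes $f_k$. The entries chosen from $C_k$ are thus its first $x_k$ entries, and telescoping gives

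$$\sum_k f_k(y_k^*)=\sum_k f_k(z_k)+S.$$

Clearly $1\le y_k^*\le n_k$. From $\sum_k x_k=r$ we get $y_h^*=\sum_{k\ne h}y_k^*$. In particular $y_k^*\le y_h^*$ for $k\neq h$, so $y^*$ satisfies all of (2).

Let $y$ be any feasible vector. Put $u_h:=\max\{z_h-y_h,0\}$ and $u_k:=\max\{y_k-z_k,0\}$ for $k\ne h$. By (2),

$$\sum_k u_k\ \ge\ r-y_h+\sum_{k\ne h}y_k\ \ge\ r.$$

The difference $f_k(y_k)-f_k(z_k)$ equals the sum of the first $u_k$ entries of $C_k$ if $u_k>0$, and it is nonnegative if $u_k=0$. Any $r$ or more entries of the lists sum to at least $S$. Hence $\sum_k f_k(y_k)\ge\sum_k f_k(z_k)+S$, and $y^*$ is optimal.

Steps 1 and 2 take $O(n)$ time, and Step 3 sorts fewer than $n$ entries. □

**Example** (continued). We find $z=[1,1,4]$ with value $-191$, so $h=3$ and $r=2$. The lists are $C_1=(6,20)$, $C_2=(26)$ and $C_3=(11,21,43)$. Choosing $6$ and $11$ gives $y^*=[2,1,3]$ with value $-174$. The tour of length $436$ in Section 3 is therefore optimal. □

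## 6 The Main Result and a Refinement

**Theorem 6.1** (Van der Veen, Woeginger & Zhang [8]) *For all $1\le K\le n$, a shortest tour for the $K$-template TSP on $n$ cities can be found in $O(n\log n)$ time.*

Proof.

If $K=1$, output any tour. Otherwise sort the groups, tabulate the functions $f_k$ (Lemma 4.1) and compute $y^*$ (Lemma 5.1). Form a cheapest $y_k^*$-partition of each group (Lemma 4.1) and put the blocks in a proper cyclic order (Lemma 3.1). By (1), the length of this tour is $A$ plus the optimum value of **(IP)**, so it is a shortest tour. Sorting takes $O(n\log n)$ time in total, and everything else takes $O(n)$ time. □

This completes the proof of the main theorem. The rest of this section is an addition on which that proof does not depend. The algorithm needs only the numbers $z_k$ and $x_k$, rather than full tables of the $f_k$, and so sorting can be avoided.

We use the theorem of Blum *et al.* [1] that the $j$-th smallest of $s$ items from a totally ordered set can be selected in $O(s)$ worst-case time. The pruning by a weighted median below is a standard device for selection from sorted lists, see [5, 7].

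**Theorem 6.2** *The algorithm of Theorem 6.1 can be implemented in $O(n)$ time.*

Proof.

*Evaluating increments without sorting.* Fix a group with $m$ cities. For $1\le y<m$ put

$$\delta(y):=f(y+1)-f(y)=w_{y+1}+\varepsilon_{y+1}-\varepsilon_y.$$

A *window* is an interval $[p,q]$ of such arguments $y$. Its *record* consists of

- the two unsorted sets of cities that occupy positions $p,\dots,\min\{q+2,m\}$ in the $b$-order and in the $a$-order, and
- if $p>1$, the city of $F_{p-1}$ that comes last in the $a$-order.

The record of $[1,m-1]$ is just two copies of the group.

Suppose we have the record of a window of length $\ell$. For any position $j$ that it covers, selection and a scan find in $O(\ell)$ time the $j$-th city of each order and the city of $F_j$ that comes last in the $a$-order. The latter is the $j$-th city of the $a$-order exactly when $F_j=L_j$. So in $O(\ell)$ time we obtain any one value $\delta(y)$ in the window, or the record of any one subwindow. A binary search among the nondecreasing values $\delta(y)$, passing to the record of the remaining half at each step, therefore takes time $O(\ell+\ell/2+\cdots)=O(\ell)$.

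*Steps 1 and 2.* One such search in each group finds $z_k$ as the first $y$ with $\delta(y)\ge0$, or as $n_k$ if there is none. The lists are kept implicitly. For $k\ne h$, the list $C_k$ consists of the increments of $f_k$ in the window $[z_k,n_k-1]$. The list $C_h$ consists of those of $f_h$ in $[1,z_h-1]$, negated and reversed.

*Step 3.* Compare entries with the tie-breaking rule of Step 3. We keep a window of undecided entries for each list, dropping empty windows, and the number $r'$ of entries still to be chosen. Initially $r'=r$. While there are $s>0$ undecided entries, perform the following round.

Compute the middle entry of each window, and write it down as many times as the window is long. Select a median $\theta$ of these $s$ items. The windows whose middle entry is at most $\theta$ have total length at least $s/2$. Hence at least $s/4$ undecided entries are at most $\theta$, and likewise at least $s/4$ are at least $\theta$. By binary search in each window, find the total number $v$ of undecided entries that are at most $\theta$. If $v\le r'$, choose them all and decrease $r'$ by $v$. Otherwise reject all undecided entries that are at least $\theta$. Shrink the windows and their records accordingly.

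After each round, the entries still to be chosen are again the $r'$ smallest undecided ones. A round takes $O(s)$ time and decides at least $s/4$ entries, so all rounds together take $O(n)$ time.

*The tour.* For $y=y_k^*$, the construction in Lemma 4.1 needs only $F_y$, $L_y$ and, if $y<n_k$, the cities in positions $y$ and $y+1$ of the two orders. Selection provides these in $O(n_k)$ time. Lemma 3.1 then gives the tour in $O(n)$ time. □

## 7 Conclusions

The solvability of the $K$-template TSP rests on three facts. Blocks can be ordered properly exactly when no group owns more than half of them. The cost of cutting a group into $y$ blocks is convex in $y$. If the separate optima give one group $r>0$ more blocks than all the others together, then the $r$ cheapest unit corrections lead to an optimal tour. With sorting, these facts give the $O(n\log n)$ bound of [8]. With linear time selection they give $O(n)$, a bound that we have not seen stated before.
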